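# Concealed Child Order Placement in a Poisson Market: The Sharp Trade-off between Tracking Error and Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Execution algorithms randomize their market orders to avoid being recognized, and the randomization takes them off schedule. We determine how much tracking error this concealment must cost. The algorithm keeps a one-lot limit order posted at all times, sends one-lot market orders, and follows a schedule that is linear in time and market volume. All other order flows are Poisson, have known constant rates, and do not react to the algorithm. Leakage is the relative entropy between the public tape and a Poisson tape.

For every fixed leakage budget, including zero, we find in closed form the long-horizon limit of the least mean-square tracking error divided by the horizon. The minimum is over all adaptive randomized policies. The limit vanishes for certain blends of TWAP and volume participation, which can therefore be followed with sublinear error while the tape stays exactly Poisson. For TWAP with unobserved passive fills, it vanishes precisely when half of the volume is passive. In that case the least error over horizon $T$ with budget $K\le T$ has order $\min\{T^{1/3},(T/K)^{1/5}\}$, up to an additive constant.

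The terms and symbols below recur throughout.

| term | meaning |
|---|---|
| COP | child order placement |
| snipe | a one-lot market order sent by the algorithm |
| tape | the times of all market buys and sells, without identities |
| TWAP / POV | a schedule proportional to time / to market volume |
| LQR | linear-quadratic regulator |

| symbol | meaning |
|---|---|
| $N,\ \mu$ | market buys of other traders, and their rate |
| $B,\ \beta$ | market sells, and their rate |
| $W,\ \lambda$ | passive fills, and their rate |
| $U,\ v$ | snipes, and the rate the schedule requires of them |
| $M,\ \nu$ | all market buys $M=N+U$, and $\nu=\mu+v$ |
| $q_t$ | lots behind schedule |
| $D^*(T,K)$ | least tracking error with leakage at most $K$ |

## 1. Introduction to Concealed Order Placement

A placement algorithm rests a limit order at the near touch and crosses the spread for whatever that order does not supply. Shen [1] modelled this process as a stochastic LQR with Poisson fills, a quadratic delay cost, and a postulated linear law for the information leaked by each snipe. That paper recommends several times that order timing be randomized against gaming, but leaves the randomization outside the model.

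Two demands compete here.

1. To stay on schedule, the snipes must correct earlier deviations.
2. To stay unnoticed, they must leave no pattern on the tape, and a correction is a pattern.

The natural questions are how well both demands can be met, and by which randomization.

Existing execution models address other aspects. Limit and market orders are optimized jointly in [2,3]. Reduced-form costs of order flow imbalance and passive impact appear in [4,5]. In [6] an arbitrageur learns the size of an order from prices. Trading so that total flow looks like noise goes back to Kyle [7], with gradually arriving private information in [8] and Poisson noise in [9]. The hidden feedback in Section 4 borrows that idea. Covert insertion into Poisson traffic is studied in [10]. We know of no earlier work that gives the trade-off for an algorithm that can only add orders and must follow a schedule.

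Theorem 1 in Section 4 gives this trade-off for the model of Section 3. For a fixed budget $K$ and $T\to\infty$, the frontier is the curve

$$\frac{D^*}{T}=G^2\,\frac{\tanh w}{2w},\qquad K=\frac{G^2}{2\nu}\Big(\log\cosh w-\frac w2\tanh w\Big),\qquad w\ge0 .$$

The explicit constant $G$ measures the mismatch between the noise the algorithm has to absorb and the noise the tape is expected to show. It can be zero. Theorem 2 in Section 5 treats that case, with matching bounds for TWAP with unobserved passive fills.

## 2. Basic Settings and Scopes

### 2.1 A Running Example

Suppose a TWAP buy order needs 5 snipes per minute, while other traders send 30 market buys per minute. Sniping every 12 seconds keeps the order within one lot of its schedule, but the pattern is easy to detect.

Sniping at independent Poisson times makes the tape identical in law to that of a slightly busier day. The mean-square error over $T$ minutes is then $5T/2$. We shall see that the same perfect concealment is available with an error about 26 times smaller, as $T\to\infty$, and that no policy does better.

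### 2.2 Reductions

As in [1], there is one security, orders have one lot, and a filled limit order is replaced at once. The passive order is never withdrawn, so no opportunity to earn the spread is given up.

The algorithm may run ahead of or behind its schedule, and there is no terminal completion constraint. Unlike [1], we do not postulate a market reaction to leakage. We limit the evidence on which a reaction could be based.

## 3. The Concealed COP Model

### 3.1 Model and Process Assumptions

There are four independent Poisson processes, whose increments after time $t$ are independent of the algorithm's information $\mathcal F_t$:

- market buys $N$ of other traders, at rate $\mu\ge0$;
- market sells that hit our limit order, at rate $p\beta$, where $\beta\ge0$ and $0\le p\le1$;
- other market sells, at rate $(1-p)\beta$;
- passive fills that the observer does not see, at rate $\lambda_d\ge0$.

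Let $B$ count all market sells. Let $W$ count all passive fills, which have rate $\lambda=p\beta+\lambda_d$. A tilde denotes centering, as in $\tilde N_t=N_t-\mu t$.

A *policy* is any $(\mathcal F_t)$-adapted counting process $U$. The filtration may contain private randomness. The schedule and the shortfall are

$$S_t=(\lambda+v)t+a\tilde N_t+b\tilde B_t,\qquad q_t=S_t-W_t-U_t ,$$

where $v>0$ and $a,b$ are real. TWAP is the case $a=b=0$. POV schedules have positive volume weights.

### 3.2 Tracking Error and Leakage

The observer sees the tape $(M,B)$ on $[0,T]$. Let $\Pi$ be the law of two independent Poisson processes with rates $\nu$ and $\beta$. Define

$$D(U)=\frac1T\int_0^T\mathbb E q_t^2\,dt,\qquad K(U)=\mathrm{KL}\big(\mathrm{Law}(M,B)\,\|\,\Pi\big),$$

and $D^*(T,K)=\inf\{D(U):K(U)\le K\}$.

The law $\Pi$ describes a market with buy rate $\nu$ and no algorithm. By Pinsker's inequality, the detection probability of any test against $\Pi$ exceeds its false alarm probability by at most $\sqrt{K(U)/2}$.

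An observer who knows the true background rate $\mu>0$ also sees extra volume. The relative entropy against that background equals

$$K(U)+\log(\nu/\mu)\,\big(\mu T+\mathbb E U_T\big)-vT .$$

The volume term is linear in the number of snipes, like the law postulated in [1]. The term $K(U)$ is the part controlled by timing.

### 3.3 The State Variable

Put $X=(1+a)\tilde N-(\tilde W-p\tilde B)$ and $Y_t=M_t-\nu t$. Then

$$q=X+(b-p)\tilde B-Y. \tag{1}$$

The process $X$ is a centered Lévy process with bounded jumps, uncorrelated with $B$. Its variance and third cumulant per unit time are

$$s^2=(1+a)^2\mu+p(1-p)\beta+\lambda_d,\qquad \kappa=(1+a)^3\mu+p(1-p)(2p-1)\beta-\lambda_d .$$

We assume $s>0$, and set

$$h=\frac{s}{\sqrt\nu},\qquad G^2=(b-p)^2\beta+(s-\sqrt\nu)^2. \tag{2}$$

Constants $C,c>0$ may depend on the model parameters, and in Section 4 on $w$, but not on $T$. We use the standard intensity and likelihood formulas for point processes [11].

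## 4. The Riccati Equation and Optimal Solutions

For $w\ge0$, define

$$\mathcal D(w)=G^2\frac{\tanh w}{2w},\qquad \mathcal K(w)=\frac{G^2}{2\nu}\Big(\log\cosh w-\frac w2\tanh w\Big),$$

with $\mathcal D(0)=G^2/2$. If $G>0$, then $\mathcal K$ increases strictly from $0$ to $\infty$.

### 4.1 A Bound for All Policies

**Lemma 1.** *For all $K\ge0$ and $w>0$,*

$$\liminf_{T\to\infty}\frac{D^*(T,K)}{T}\ \ge\ \frac{G^2\log\cosh w-2\nu K}{w^2}.$$

*Proof.* Take policies with leakage at most $K$. Divide time by $T$, and divide $X,\tilde B,Y$ by $\sqrt T$. The inequality $\mathbb P(A)\le(K+\log2)/\log(1/\Pi(A))$ shows that the rescaled tapes are tight. Pass to a weak limit on $[0,1]$, written $(X,B,Y)$.

Here $X$ and $B$ are independent Brownian motions with variance rates $s^2$ and $\beta$. Their future increments are independent of the past of all three processes, because independence survives weak limits. By lower semicontinuity, $(Y,B)$ has relative entropy at most $K$ with respect to independent Brownian motions with variance rates $\nu$ and $\beta$. By Fatou's lemma, it suffices to bound $\int_0^1\mathbb Eq_t^2dt$ for $q=X+(b-p)B-Y$.

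Let $(\mathcal G_t)$ be the usual filtration of $(Y,B)$. Föllmer's theorem [12] says that a process of finite entropy is a Brownian motion plus an adapted drift, and that the entropy is half the expected normalized energy of the drift. Since $B$ has no drift,

$$Y=I+\int\alpha\,dt,\qquad \frac1{2\nu}\,\mathbb E\int_0^1\alpha^2dt\le K,$$

where $I$ is a $\mathcal G$-Brownian motion with variance rate $\nu$, independent of $B$.

Let $\hat X_t=\mathbb E[X_t\mid\mathcal G_t]$ and $\Sigma_t=\mathbb E(X_t-\hat X_t)^2$. Both $\hat X$ and $\hat XB$ are $\mathcal G$-martingales. The conditional mean of $q$ is

$$m=n-\int\alpha\,dt,\qquad n=\hat X-I+(b-p)B,$$

and $\mathbb Eq^2=\mathbb Em^2+\Sigma$.

The quadratic variation of $h^{-1/2}\hat X-h^{1/2}I$ is increasing. Therefore

$$d[\hat X-I]\ge(1-1/h)\,d[\hat X]+(1-h)\,d[I].$$

Since $\mathbb E[\hat X]_t=s^2t-\Sigma_t$, this gives

$$d\,\mathbb E[n]_t\ge G^2dt-(1-1/h)\,d\Sigma_t. \tag{3}$$

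Put $\gamma=w^2/(2\nu)$ and $P(t)=\frac w{2\nu}\tanh(w(1-t))$. This solves the Riccati equation $P'=2\nu P^2-\gamma$ with $P(1)=0$. Itô's formula for $Pm^2$ yields

$$\mathbb E\int_0^1\Big(\gamma m^2+\frac{\alpha^2}{2\nu}\Big)dt=\mathbb E\int_0^1\frac{(\alpha-2\nu Pm)^2}{2\nu}\,dt+\int_0^1P\,d\,\mathbb E[n].$$

Insert (3) and integrate by parts:

$$K+\gamma\int_0^1\mathbb Eq^2dt\ \ge\ G^2\int_0^1P\,dt+\int_0^1\big(\gamma+(1-1/h)P'\big)\Sigma\,dt .$$

The last integrand is nonnegative, because $-\gamma\le P'\le0$ and $1-1/h<1$. Finally, $\int_0^1P\,dt=(\log\cosh w)/(2\nu)$. ∎

### 4.2 The Policy

The proof suggests two feedback loops. A public loop gives the tape the Riccati drift. A hidden loop keeps $X$ close to $h$ times the tape's innovation. The difficulty is to run the hidden loop without changing the law of the tape.

Fix $w\ge0$ and put $\ell=T^{2/5}$. From now on, $(\mathcal G_t)$ is the filtration of the actual tape.

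**The public loop.** Let $\omega_t=(w/T)\tanh(w(1-t/T))$. Starting from $m_0=0$, define functions of the tape by

$$dm=-\omega m\,dt+(h-1)\,dI+(b-p)\,d\tilde B,\qquad I_t=M_t-\int_0^t(\nu+\alpha),$$

where $\alpha_t$ is $\omega_tm_{t-}$ clipped to $[-1/\ell,1/\ell]$.

**The hidden loop.** Let $\pi$ be the probability density proportional to $\exp(-\sqrt{1+x^2/\ell^2})$. Set

$$\chi=h\nu-(1+a)\mu,\qquad \delta(x)=-\chi\frac{\pi'(x)}{\pi(x)}=\frac{\chi x}{\ell\sqrt{\ell^2+x^2}}.$$

We have $\chi>0$, since $s\ge|1+a|\sqrt\mu$, $s>0$ and $\nu>\mu$. Draw $e_0\sim\pi$ privately and put

$$e_t=e_0+X_t-h\Big(M_t-\int_0^t(\nu+u)\Big).$$

The policy snipes with intensity

$$v+u_t+\delta(e_{t-}),\qquad u_t=\alpha_t-\hat\delta_t,\qquad \hat\delta_t=\mathbb E[\delta(e_{t-})\mid\mathcal G_{t-}]. \tag{4}$$

Since $|u|+|\delta|\le C/\ell$, this intensity is positive for large $T$.

Definition (4) is implicit, but it has a solution. For a given tape and a given path $u$, Bayes' formula writes $\hat\delta_t$ as a weighted average $\Psi_t(u)$ of $\delta(e_{t-})$. The average is over $e_0$, the unobserved fills, and the identities of the tape events, under the law in which $U$ is an independent Poisson process of rate $v$. The weight is

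$$\prod_{\text{snipes before }t}\Big(1+\frac{u+\delta(e_-)}{v}\Big)\exp\Big(-\int_0^t(u+\delta(e))\Big).$$

Suppose $u$ and $u'$ agree up to and including the last tape event before $t$. As $\delta$ is bounded and Lipschitz, $|\Psi_t(u)-\Psi_t(u')|\le C_T\int_0^t|u-u'|$. Picard iteration between successive tape events therefore gives a unique predictable solution of $u=\alpha-\Psi(u)$.

By construction, $M$ has $\mathcal G$-intensity exactly $\nu+\alpha$, and $B$ has $\mathcal G$-intensity $\beta$. In particular, **the tape has law $\Pi$ when $w=0$**.

### 4.3 The Hidden Loop Is Almost Invisible

We must show that the correction $\hat\delta$ is small. The method is an approximate form of the time-reversal test for Poisson output in queueing theory [13].

**Lemma 2.** $\ \mathbb E\int_0^T\hat\delta_t^2\,dt\le CT\ell^{-3}$.

*Proof.* When $e=x$, five kinds of events can occur.

| event $i$ | rate $k_i(x)$ | jump $z_i$ of $e$ | shown as |
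|---|---|---|---|
| other buy | $\mu$ | $1+a-h$ | buy |
| snipe | $v+u+\delta(x)$ | $-h$ | buy |
| sell hitting us | $p\beta$ | $p-1$ | sell |
| other sell | $(1-p)\beta$ | $p$ | sell |
| unobserved fill | $\lambda_d$ | $-1$ | nothing |

Let $k_i^0$ be the rate with $\delta$ omitted. Between events, $e$ moves at speed $\vartheta=-\sum_ik_i^0z_i$. Define the reversed rates

$$k_i^*(x)=k_i(x-z_i)\,\frac{\pi(x-z_i)}{\pi(x)},$$

and let $k^*_{\rm buy},k^*_{\rm sell},k^*_d$ be their sums over the three groups in the last column. If $\beta=0$, omit the sell terms below.

Uniformly in $x$ and in bounded $z$, we have $\pi^{(j)}(x+z)/\pi(x)=O(\ell^{-j})$. Taylor expansion and the choice of $\chi$ give

$$k^*_{\rm buy}-(\nu+u)=O(\ell^{-2}),\qquad k^*_{\rm sell}-\beta=O(\ell^{-2}), \tag{5}$$

and both differences have $x$-derivatives of size $O(\ell^{-3})$. Moreover,

$$\sum_i(k_i^*-k_i)-\vartheta\frac{\pi'}{\pi}=\Big(\frac12\sum_ik_i^0z_i^2-\chi h\Big)\frac{\pi''}{\pi}+O(\ell^{-3})=O(\ell^{-3}). \tag{6}$$

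The last step holds because the bracket equals $\frac12(s^2-\nu h^2+uh^2)=\frac12uh^2$.

Let $Q$ be the true law of $e_0$ and all events. Define a second law $R$ as follows.

1. Generate a tape with intensities $\nu+u$ and $\beta$.
2. Draw $e_T\sim\pi$ and run $e$ backwards in time, undoing the drift $\vartheta$.
3. Insert unobserved fills at rate $k_d^*(e)$. At each tape event, choose its identity within its group with probabilities proportional to $k_i^*(e)$. Undo the jump of each event.

Given the events, $e_0\mapsto e_T$ is a translation. Also,

$$\frac{\pi(e_T)}{\pi(e_0)}=\exp\Big(\int_0^T\vartheta\frac{\pi'}\pi(e)\,dt\Big)\prod_{\text{events}}\frac{\pi(e_t)}{\pi(e_{t-})}.$$

Dividing the two likelihoods gives

$$\log\frac{dQ}{dR}=\sum_{\rm buys}\log\frac{k^*_{\rm buy}(e_t)}{\nu+u_t}+\sum_{\rm sells}\log\frac{k^*_{\rm sell}(e_t)}{\beta}+\int_0^T\Big(k_d^*-\lambda_d-\delta-\vartheta\frac{\pi'}{\pi}\Big)(e_t)\,dt .$$

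Take expectations under $Q$ and use $\log y\le y-1$. By (5) and the derivative bounds, the two sums contribute at most

$$\mathbb E\int_0^T\big(k^*_{\rm buy}-\nu-u+k^*_{\rm sell}-\beta\big)(e_t)\,dt+CT\ell^{-3}.$$

The total integrand is now the left side of (6). Hence $\mathrm{KL}(Q\|R)\le CT\ell^{-3}$.

The same bound holds for the two laws of the tape. Their buy intensities are $\nu+\alpha$ and $\nu+u$, which differ by $\hat\delta$. Their relative entropy is therefore at least $c\,\mathbb E\int_0^T\hat\delta^2dt$. ∎

### 4.4 The Cost of the Policy

From (1) and the definitions,

$$q_t=m_t+\int_0^t(\omega m-\alpha)+(e_t-e_0)+h\int_0^t\hat\delta. \tag{7}$$

We show that each of the last three terms has time-averaged mean square $O(T^{4/5})$. For the last term this follows from Lemma 2 and Cauchy–Schwarz.

The process $e$ has bounded jumps, bounded rates, and mean drift $-h\delta(e)$. Its generator applied to $|x|^3$ is therefore at most

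$$C(1+|x|)-3h\chi x^2/\ell\ \le\ C\ell-h\chi x^2/\ell .$$

Since $\mathbb E|e_0|^3=O(\ell^3)$ and $\ell^2\le T$, we obtain $T^{-1}\int_0^T\mathbb Ee_t^2dt=O(\ell^2)$. Also $\mathbb Ee_0^2=O(\ell^2)$.

Next, $m_t$ is the integral of a deterministic function bounded by one against a martingale with bounded jumps and variance rate $G^2+O(1/\ell)$. Thus $\mathbb Em_t^4=O(T^2)$. Since $|\omega m-\alpha|\le\ell(\omega m)^2$, we get $\|\omega m-\alpha\|_2=O(\ell/T)$. This handles the remaining term of (7).

For $w>0$, the same representation gives, uniformly in $t\in[0,1]$,

$$\frac{\mathbb Em_{Tt}^2}{T}\ \to\ V(t)=\frac{G^2}{w}\cosh^2(w(1-t))\,\big[\tanh w-\tanh(w(1-t))\big].$$

For $w=0$ the limit is $V(t)=G^2t$. The leakage is

$$K(U)=\mathbb E\int_0^T\Big[(\nu+\alpha)\log\Big(1+\frac\alpha\nu\Big)-\alpha\Big]dt=\frac{1+O(1/\ell)}{2\nu}\,\mathbb E\int_0^T\alpha^2dt .$$

Direct integration now yields

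$$\frac{D(U)}T\to\int_0^1V\,dt=\mathcal D(w),\qquad K(U)\to\frac{w^2}{2\nu}\int_0^1\tanh^2(w(1-t))\,V\,dt=\mathcal K(w).$$

Suppose $G>0$ and $K=\mathcal K(w)>0$. For each $w'<w$, the policy with parameter $w'$ meets the budget for large $T$. Letting $w'\uparrow w$ gives the upper bound $\mathcal D(w)$, which equals the lower bound of Lemma 1.

If $K=0$, use the policy with $w=0$, and let $w\downarrow0$ in Lemma 1. If $G=0$, then $m\equiv0$, and only the $O(T^{4/5})$ terms of (7) remain. This proves the main result.

> **Theorem 1.** *Consider the model of Section 3, with $v>0$, $s>0$ and $G$ given by (2).*
>
> *(i) Suppose $G>0$. Fix $K\ge0$ and let $w\ge0$ solve $\mathcal K(w)=K$. Then*
> $$\lim_{T\to\infty}\frac{D^*(T,K)}{T}=G^2\,\frac{\tanh w}{2w}.$$
> *For $K=0$ the limit is $G^2/2$. The policies (4) attain the frontier asymptotically.*
>
> *(ii) Suppose $G=0$. Then policy (4) with $w=0$ makes the tape exactly Poisson and has tracking error $O(T^{4/5})$.*

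### 4.5 Practical Implications

**A product law.** As $w\to\infty$, the product $\mathcal D(w)\mathcal K(w)$ tends to $G^4/(8\nu)$. For large budgets, halving the mean-square error doubles the leakage.

**TWAP is too regular and POV is too variable.** Take $\lambda=0$, $\mu>0$, and the blend $S_t=(1-y)vt+y(v/\mu)N_t$. Then

$$G=\frac v{\sqrt\mu}\,|y-y_*|,\qquad y_*=\frac{\sqrt\mu}{\sqrt\mu+\sqrt\nu}.$$

At a fixed budget, both pure schedules force an error of order $T$. The blend $y_*$, which is close to one half at low participation, does not. In the running example $y_*\approx0.48$, and TWAP has $G^2\approx0.193\approx v/26$.

**Invisible schedules.** More generally, $G=0$ exactly when $(b-p)^2\beta=0$ and

$$(1+a)^2\mu=\nu-p(1-p)\beta-\lambda_d .$$

Such a schedule exists whenever $\mu>0$ and the right side is nonnegative.

**Half passive.** For TWAP with unobserved fills ($a=b=p=0$), we have $G=|\sqrt{\mu+\lambda}-\sqrt{\mu+v}|$. This vanishes exactly when $\lambda=v$, whatever the background volume.

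## 5. Solutions in the Balanced Case

Now let $G=0$, so that $q=X-Y$ and the variances match. A mismatch of third cumulants still forces the error to grow.

Strong approximation in the manner of [14] is not available, because it uses future increments. For non-anticipating couplings in invariance principles, see [15]. Here we also need the dependence on the leakage budget.

### 5.1 The Lower Bound

Assume $\kappa\ne\nu$. Consider a window made of $n$ consecutive blocks of length $\tau$. Let $q_0,\dots,q_n$ be the shortfalls at the block endpoints. Let $K_{\rm win}$ be the relative entropy of the tape's increments on the window.

**Lemma 3.** *There are constants $A_1,A_2\ge1$ and $\varepsilon>0$ with the following property. Let $\Delta\ge1$, $\tau=(A_1\Delta)^2$ and $n=\lceil A_2\Delta\rceil$. If*

$$\mathbb Eq_0^2+\mathbb Eq_n^2+\frac1n\sum_{k=0}^n\mathbb Eq_k^2\le\Delta,$$

*then $K_{\rm win}>\varepsilon/\tau$.*

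*Proof.* Suppose $K_{\rm win}\le\varepsilon\theta^2$, where $\theta=\tau^{-1/2}$. Let $x_k,y_k$ be the increments of $X,Y$ on block $k$. Write

$$\mathbb Ee^{i\theta x_k}=C_X+iS_X,\qquad \mathbb E_\Pi e^{i\theta y_k}=C_Y+iS_Y.$$

Expanding the cumulants gives

$$C_X-C_Y=O(\theta^2),\qquad S_X-S_Y=c_0\theta+O(\theta^2),\qquad c_0=e^{-\nu/2}(\nu-\kappa)/6\ne0.$$

Put $\xi_k=\cos\theta y_k-C_Y$. We have $x_k+q_{k-1}=y_k+q_k$, and $x_k$ is independent of $q_{k-1}$. Apply $\sin(\theta\,\cdot)$ to both sides and expand to first order in $q$:

$$\mathbb E\xi_kq_k=\frac{S_X-\mathbb E\sin\theta y_k}{\theta}+C_X\mathbb Eq_{k-1}-C_Y\mathbb Eq_k+O\big(\theta\,\mathbb E[q_{k-1}^2+q_k^2]\big).$$

Pinsker's inequality gives $|\mathbb E\sin\theta y_k-S_Y|\le\theta\sqrt{2\varepsilon}$. Summing over $k$ and telescoping,

$$\Big|\sum_k\mathbb E\xi_kq_k\Big|\ge n\big(|c_0|-\sqrt{2\varepsilon}-C/A_1\big)-2\sqrt\Delta. \tag{8}$$

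For the opposite estimate, let $\Xi_k=\xi_1+\dots+\xi_k$ and $F=\sum_k\Xi_{k-1}y_k$. Summation by parts gives

$$\sum_k\xi_kq_k=\Xi_nq_n+F-\sum_k\Xi_{k-1}x_k. \tag{9}$$

The last sum has mean zero, because the policy cannot anticipate $X$.

Under $\Pi$ the $\xi_k$ are independent and centered. By Pinsker's inequality, $\mathbb E\Xi_k^2\le n+4n^2\theta\sqrt\varepsilon$. This is at most $2n$ when $\varepsilon$ is small in terms of $A_1,A_2$. Then (9) gives

$$\|F\|_2\le n\sqrt{2\nu\tau}+4n\sqrt\Delta\le Cn\sqrt\tau.$$

Under $\Pi$, the variable $F$ has mean zero and norm at most $n\sqrt{\nu\tau}$. For any two laws, $\int(\sqrt{dQ}-\sqrt{d\Pi})^2\le\mathrm{KL}(Q\|\Pi)$. Cauchy–Schwarz therefore yields

$$|\mathbb EF|\le\sqrt{K_{\rm win}}\,\big(\|F\|_2+\|F\|_{L^2(\Pi)}\big)\le Cn\sqrt\varepsilon.$$

By (9), the left side of (8) is at most $n(\sqrt{2/A_2}+C\sqrt\varepsilon)$. Choosing $A_1,A_2$ large and then $\varepsilon$ small contradicts (8). ∎

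Take any policy with finite error $D$ and leakage at most $K$. Put $\Delta=1+24D$, so that the window length is $L=n\tau\le C\Delta^3$. If $T<2L$, then $\Delta\ge cT^{1/3}$.

Otherwise, choose the start of the window uniformly in $[0,T-L]$. The expression in Lemma 3 has average at most $8D$. Since $\Pi$ has independent increments, the entropies of disjoint windows sum to at most $K$. So $K_{\rm win}$ has average at most $2LK/T$.

By Markov's inequality, some window has both quantities at most three times these bounds. Lemma 3 gives $\varepsilon/\tau<6LK/T$, that is, $\Delta^5\ge cT/K$. In both cases,

$$1+D\ge c\min\{T^{1/3},(T/K)^{1/5}\}. \tag{10}$$

### 5.2 Turning Passive Fills into Waiting Times

For the matching policy, take $a=b=p=0$ and $\lambda=v$. Here $\kappa=\mu-\lambda\ne\nu$. Rescaling time changes only constants, so let $\lambda=v=1$.

The policy will ignore $N$ and $B$. Its leakage is then at most the relative entropy of $U$ with respect to a unit Poisson process. With $Z_t=t-W_t$, the shortfall is $q_t=Z_t+t-U_t$.

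We obtain the gaps between snipes by a Skorokhod embedding in $Z$. General embedding theory is due to Rost [16], and explicit embeddings for processes with downward jumps are given in [17]. We need uniform exponential tails, so we give a direct proof.

**Lemma 4.** *There are $\varepsilon_0\in(0,\frac14)$ and $k_0>0$ such that the following holds whenever $|H-1|\le2\varepsilon_0$. There is a function $k_H\ge k_0$ such that, if $Z$ is stopped at rate $k_H(Z_t)$, its value at the stopping time $A$ has the law of $H(1-E)$, with $E$ standard exponential.*

*Proof.* Let $\zeta=H(1-E)$. Its density is $\rho(x)=H^{-1}e^{x/H-1}$ for $x<H$. Let $R$ be the renewal function of the uniform law. It vanishes for $u<0$, satisfies

$$R(u)=\mathbf 1_{u\ge0}+\int_0^1R(u-y)\,dy,$$

and equals $e^u$ on $[0,1]$. Put $\varphi(u)=\mathbb ER(u+\zeta)-R(u)$. Then

$$\varphi(u)-\int_0^1\varphi(u-y)\,dy=\mathbb P(\zeta\ge-u)-\mathbf 1_{u\ge0}. \tag{11}$$

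The function $\varphi$ vanishes for $u\le-H$ and is positive on $(-H,0)$. We next bound it on $[0,\infty)$.

For $u\ge0$, the right side of (11) is $-e^{-1-u/H}$. Integrating (11) from $-\infty$ and using $\mathbb E\zeta=0$ gives

$$\int_0^1(1-y)\varphi(u-y)\,dy=He^{-1-u/H}.$$

The function $c_He^{-u/H}$, with $c_H=e^{-1}/(H(e^{1/H}-1)-1)$, satisfies both identities. Hence the difference $\psi(u)=\varphi(u)-c_He^{-u/H}$ satisfies

$$\psi(u)=\int_0^1(2y-1)\psi(u-y)\,dy,\qquad u\ge0.$$

Now $\int_0^1|2y-1|e^ydy=4\sqrt e-e-3<0.88$. So for $H$ near 1, the supremum of $e^{u/H}|\psi(u)|$ over $u\ge0$ equals its supremum over $[0,1]$.

For $H=1$ we have $\varphi(u)=\sinh(u+1)$ on $[-1,0)$. Solving (11) on $[0,1]$ gives

$$e^u\varphi(u)=\Big(\frac e2-\frac34-\frac u2\Big)e^{2u}-\frac14-\frac1{2e}.$$

This increases up to $u=e-2$ and then decreases. Its values on $[0,1]$ lie in $[0.17,0.62]$, while $c_1=0.512\ldots$. By continuity in $H$, for $H$ near 1,

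$$0.2\,c_H\le e^{u/H}\varphi(u)\le1.8\,c_H,\qquad u\ge0.$$

Set $o(x)=\varphi(-x)$ and $k=k_H=\rho/o$ on $(-\infty,H)$. For $x\le0$, the rate $k$ is bounded above and below by positive constants. On $(0,H)$ we have $0<o(x)\le C(H-x)$. Thus $k\ge k_0$ uniformly, and the process is stopped before it reaches $H$.

Differentiating (11) gives $o'=-(1+k)o+o(\cdot+1)$, together with a unit jump at $0$. Since $o$ is bounded, for almost every $x<H$,

$$o(x)=\mathbf 1_{x>0}\,e^{-\int_0^x(1+k)}+\int_{-\infty}^xo(y+1)\,e^{-\int_y^x(1+k)}dy.$$

Decomposing paths by their number of jumps shows that the expected occupation density $o_*$ of the stopped process is the least nonnegative solution of this equation. So the density $ko_*$ of $Z_A$ is at most $ko=\rho$. Both integrate to one, so they are equal. ∎

In particular, $\mathbb P(A>t)\le e^{-k_0t}$. Wald's identity gives $\mathbb EA=H^2$.

### 5.3 The Policy

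The algorithm reads its own fill history with a lag. Let $t_n$ be the time of snipe $n$, and let $r_n\le t_n$ be the time up to which $Z$ has been read. Start from $t_0=r_0=0$. Define

$$L_n=t_n-r_n,\qquad x_n=x_0+L_n,\qquad e_n=Z_{r_n}+t_n-n.$$

The parameters are a large constant $\Lambda$, chosen below, the offset $x_0=\Lambda/\varepsilon_0$, a target lag $d\ge x_0$, and a gain $\omega\in\{0,d^{-3}\}$. At time $t_n$, proceed as follows.

1. Let $f_n$ be $\omega e_n$ clipped to $[-\varepsilon_0,\varepsilon_0]$. Define $H_n>0$ by $H_n^2=1-f_n-\Lambda(1/x_n-1/d)$.
2. Apply Lemma 4 with $H=H_n$ to the unread path $Z_{r_n+\cdot}-Z_{r_n}$. If its length $L_n$ runs out, continue with a privately simulated independent copy.
3. Write the duration as $A$ and the stopped value as $H_n(1-E)$. Set $r_{n+1}=r_n+\min(A,L_n)$ and $t_{n+1}=t_n+(1-f_n)E$.

This policy uses no future fills. Let $\mathbb E_n$ denote conditioning on the path read and the private randomness used in the first $n$ rounds. By the strong Markov property, the spliced path in step 2 is a fresh copy of $Z$. Thus the successive variables $E$ are independent standard exponentials. **When $\omega=0$, the snipes form an exact Poisson process.**

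Let $n_*=\min\{n:t_n\ge T\}$, and switch off $f_n$ from then on. Write $\sum^*$ for $\sum_{n<n_*}$. Each gap is at least $E/2$, so $\mathbb En_*\le2T+1$. We shall sum one-step drift inequalities for nonnegative functions up to $n_*$.

**The lag.** The expected simulated time satisfies

$$\sigma_n=\mathbb E_n(A-L_n)_+\le e^{-k_0L_n}/k_0.$$

The increment $\Delta x=x_{n+1}-x_n$ has uniformly exponential tails, and

$$\mathbb E_n\Delta x=\Lambda(1/x_n-1/d)+\sigma_n.$$

Take $V(x)=x/d-\log(x/d)$. Since $x_{n+1}\ge1$, its second-order Taylor remainder is at most $(\Delta x)^2(1+|\Delta x|)^2/x_n^2$. The mean of this is at most $C_1/x_n^2$, where $C_1$ does not depend on $\Lambda$. Also $V'(x_n)\sigma_n\le C/d^2$. With $\Lambda=2C_1+2$,

$$\mathbb E_nV(x_{n+1})-V(x_n)\le-\Lambda\Big(\frac1{x_n}-\frac1d\Big)^2+\frac{C_1}{x_n^2}+\frac C{d^2}\le-\frac1{x_n^2}+\frac C{d^2}.$$

Similarly, $\mathbb E_nx_{n+1}^2-x_n^2\le C-2\Lambda x_n/d$. Summing both inequalities gives

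$$\mathbb E\sum\nolimits^*(x_n^{-2}+d^{-2})\le CJ,\qquad \mathbb E\sum\nolimits^*x_n\le CTd,\qquad J=\log d+T/d^2. \tag{12}$$

**The accumulated error.** Let $Z'$ be the displacement along the simulated part of the path. It has conditional mean zero and conditional variance $\sigma_n$. We have

$$e_{n+1}=e_n-f_n+\eta_n,\qquad \eta_n=(H_n-1+f_n)(1-E)-Z',$$

where

$$\mathbb E_n\eta_n=0,\qquad \mathbb E_n\eta_n^2\le C(f_n^2+x_n^{-2}+d^{-2}),\qquad \mathbb E_n\eta_n^4\le C. \tag{13}$$

For $t_n\le t<t_{n+1}$,

$$q_t=e_{n+1}+1-(t_{n+1}-t)+(Z_t-Z_{r_{n+1}}).$$

Given the first $n+1$ rounds, the last term has mean zero and variance at most $L_{n+1}$. Integrating over the gap and using the moment bounds above,

$$TD(U)\le C\,\mathbb E\sum\nolimits^*(e_n^2+x_n). \tag{14}$$

**Zero leakage.** Let $\omega=0$. By (12) and (13), the martingale $e_{n\wedge n_*}$ has second moment at most $CJ$. For $n>4T$ we have $\mathbb P(n<n_*)\le e^{-cn}$ and $\|e_n\|_4\le Cn$. Hence $\mathbb E\sum^*e_n^2\le CTJ$.

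Taking $d=\max(x_0,T^{1/3})$ in (14) gives $D(U)\le CT^{1/3}$.

**Positive leakage.** Let $\omega=d^{-3}$, with $d$ larger than a suitable constant and $d\le T^{1/3}$. Then $J\le CT/d^2$. The function $V(e)=e^2+\omega^2e^4$ satisfies $V'(e_n)f_n\ge4\varepsilon_0^2\,\omega e_n^2$, whether or not clipping occurs. By (13),

$$\mathbb E_nV(e_{n+1})-V(e_n)\le-(4\varepsilon_0^2\omega-C\omega^2)\,e_n^2+C(x_n^{-2}+d^{-2}).$$

Therefore $\mathbb E\sum^*e_n^2\le CJ/\omega\le CTd$, and (14) gives $D(U)\le Cd$.

An exponential law with mean $1-f$ has relative entropy $-f-\log(1-f)\le f^2$ with respect to the standard one. The chain rule and convexity of relative entropy give

$$K(U)\le\mathbb E\sum\nolimits^*f_n^2\le\omega^2\,\mathbb E\sum\nolimits^*e_n^2\le CTd^{-5}.$$

For $0<K\le T$, choose $d=C_2(T/K)^{1/5}$ with $C_2$ large. If this exceeds $T^{1/3}$, use the zero-leakage policy instead. Together with (10), this proves the second result.

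> **Theorem 2.** *Let $T\ge1$ and $0\le K\le T$, with the convention $T/0=\infty$. The constants below depend only on the model parameters.*
>
> *(i) If $G=0$ and $\kappa\ne\nu$, then*
> $$1+D^*(T,K)\ge c\min\{T^{1/3},(T/K)^{1/5}\}.$$
>
> *(ii) For TWAP with unobserved passive fills supplying half of the volume ($a=b=p=0$ and $\lambda=v$), and any $\mu\ge0$, this order is attained:*
> $$c\min\{T^{1/3},(T/K)^{1/5}\}\le1+D^*(T,K)\le C\min\{T^{1/3},(T/K)^{1/5}\}.$$

## 6. Conclusion and Disclaimers

1. In this model, the price of anti-gaming randomization is set to leading order by the mismatch $G$. It depends on the schedule and on the passive share, so the scheduling layer has a direct influence on how well placement can be hidden.
2. The LQR structure of [1] reappears as a limit of the problem with whole lots and one-sided orders. The quadratic control cost comes from relative entropy, and the optimal drift of the tape is the Riccati feedback.
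3. The results concern timing. An observer who knows the background rate can still detect the added volume, as computed in Section 3.2.
4. Theorem 1 is asymptotic, and we make no claim about its accuracy on short horizons. Self-exciting flows, reacting counterparties, unknown rates and withdrawal of the passive order are not covered.
5. Theorem 2(ii) gives the order of the error but not its constant. For other schedules with $G=0$ and $\kappa\ne\nu$, we have shown only that the zero-leakage error lies between the orders $T^{1/3}$ and $T^{4/5}$.

## References

1. J. J. Shen, A stochastic LQR model for child order placement in algorithmic trading, arXiv preprint, 2020.
2. Á. Cartea and S. Jaimungal, Optimal execution with limit and market orders, *Quantitative Finance* 15, 2015.
3. R. Cont and A. Kukanov, Optimal order placement in limit order markets, *Quantitative Finance* 17, 2017.
4. K. Bechler and M. Ludkovski, Optimal execution with dynamic order flow imbalance, arXiv:1409.2618.
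5. A. Barzykin, R. Boyce, E. Neuman and S. Tuschmann, Optimal execution with passive market impact, arXiv:2607.28323.
6. C. C. Moallemi, B. Park and B. Van Roy, Strategic execution in the presence of an uninformed arbitrageur, arXiv:0801.3001.
7. A. S. Kyle, Continuous auctions and insider trading, *Econometrica* 53, 1985.
8. K. Back and H. Pedersen, Long-lived information and intraday patterns, *Journal of Financial Markets* 1, 1998.
9. U. Çetin and H. Xing, Point process bridges and weak convergence of insider trading models, *Electronic Journal of Probability* 18, 2013.
10. R. Soltani, D. Goeckel, D. Towsley and A. Houmansadr, Covert communications on Poisson packet channels, arXiv:1610.00381.
11. P. Brémaud, *Point Processes and Queues*, Springer, 1981.
12. H. Föllmer, Time reversal on Wiener space, *Lecture Notes in Mathematics* 1158, Springer, 1986.
13. F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.
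14. J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32, 1975.
15. D. Bartl, M. Beiglböck, G. Pammer, S. Schrott and X. Zhang, The Wasserstein space of stochastic processes in continuous time, arXiv:2501.14135.
16. H. Rost, The stopping distributions of a Markov process, *Inventiones Mathematicae* 14, 1971.
17. J. Obłój and M. Pistorius, An explicit Skorokhod embedding for spectrally negative Lévy processes, arXiv:math/0703597.
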